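# Weighted Gossip: A Short Proof of Convergence for Stationary Ergodic Diffusion Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem of Bénézit, Blondel, Thiran, Tsitsiklis and Vetterli for Weighted Gossip: if the diffusion matrices are stochastic, have positive diagonals, and form a stationary ergodic sequence with irreducible mean, then all estimates converge to the average with probability 1. The proof rests on one inequality. Over any time interval, the largest estimation error is multiplied by at most $1-c$, where $c$ is the smallest entry of the product of the matrices in that interval. This holds however small the weights are. The proof needs no lower bound on the weights, no theory of weak ergodicity and no ergodic theorem. When combined with the ergodic theorem, the same inequality shows that convergence is exponential under the same assumptions.**

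## I. Introduction

Weighted Gossip, also called push-sum or ratio consensus, computes the average of $n$ values over a network using one-way messages. Each node holds a sum and a weight, passes the same fractions of both to other nodes, and uses their ratio as its estimate. The scheme goes back to Kempe, Dobra and Gehrke [1]. Bénézit et al. [2] proved that it converges for every stationary ergodic sequence of stochastic matrices with positive diagonals and irreducible mean.

The apparent difficulty is that weights can become arbitrarily small. The proof in [2] therefore treats the numerator and the denominator of the error separately. It shows that the numerator vanishes and that the denominator is large infinitely often, and it links the two facts through a monotone auxiliary function.

This separation can be avoided. Suppose that, over some interval, every node passes at least a fraction $c$ of its holdings to every node. If we pool these fractions, each node receives a weight $nc$ whose ratio is *exactly* the average. No node holds more than the total weight $n$, so at least a fraction $c$ of each node's weight now carries no error. The resulting proof has three features:

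- The only quantity it tracks is the error itself.
- It obtains consensus and the value of the limit in the same step.
- From probability, it uses only the definitions of stationarity and ergodicity and the continuity of a probability measure.

Section II reviews earlier proofs and the ideas we borrow. Section III sets the notation, and Section IV contains the whole proof. Section V draws two further consequences, which the proof does not need.

## II. Background on Convergence Proofs

The proof in [2] has four lemmas. The first bounds the error by a non-increasing auxiliary function. The second produces a block length and a uniform lower bound for matrix products, and its ergodic case is quoted from [3]. The third establishes weak ergodicity using the Dobrushin coefficient, a block criterion and the pointwise ergodic theorem. The fourth bounds the weights from below at infinitely many times.

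Later analyses work under other hypotheses. Iutzeler, Ciblat and Hachem [4] study the mean squared error for i.i.d. matrices. Olshevsky, Paschalidis and Spiridonoff [5] and Lin and Liu [6] rewrite the estimates as an ordinary consensus iteration. They assume deterministic connectivity conditions, and both need lower bounds on the weights. Gerencsér and Gerencsér [7] and Gerencsér and Szemerédi [8] obtain sharp rates from Oseledec's theorem, under additional conditions on the entries of the matrices or of their products.

Two earlier arguments are closest to ours, because they also contract the estimates directly.

The first is due to Gerencsér and Hendrickx [9, proof of Theorem 3]. They treat an i.i.d. protocol with one transmission per step and possible packet loss. By an induction along a spanning tree, they show that the range of the estimates shrinks whenever a node of largest weight broadcasts through that tree. The monotonicity of the extreme estimates also appears there and in [7, Lemma 18].

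The second is G. Birkhoff's theorem that positive matrices strictly contract Hilbert's projective metric [10], which is used in [7], [8]. It could replace Lemma 4.1 below, after shifting the values to make them positive and with a separate step to identify the limit. The contraction would then be quoted from a deeper theorem, whereas we prove it in one display.

Our ingredients are classical. Subtracting a common lower bound from the entries of a stochastic matrix is the argument of Markov and Doeblin (see [11]). Following a path while waiting on positive diagonal entries is standard in the consensus literature [2], [3], [12]. Our contribution is to apply the subtraction to the error measured *relative to the current weights*, and to complete the argument without fixing a block length. We have not found this proof in the literature.

## III. Weighted Gossip

Let $\mathbf{x}(0)\in\mathbb{R}^n$ be the initial values and $x_{ave}$ their average. Let $\{\mathbf{D}(t)\}_{t>0}$ be $n\times n$ stochastic matrices (nonnegative, with rows summing to 1) with positive diagonals. Starting from $\mathbf{s}(0)=\mathbf{x}(0)$ and $\boldsymbol{\omega}(0)=\mathbf{1}$, the sums and weights evolve as

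$$\mathbf{s}(t)^T=\mathbf{s}(t-1)^T\mathbf{D}(t),\qquad \boldsymbol{\omega}(t)^T=\boldsymbol{\omega}(t-1)^T\mathbf{D}(t). \tag{1}$$

The positive diagonals keep every weight positive, so the estimates $x_i(t)=s_i(t)/\omega_i(t)$ are well defined. Since $\mathbf{D}(t)\mathbf{1}=\mathbf{1}$, the totals do not change:

$$\sum_i s_i(t)=n\,x_{ave},\qquad \sum_i\omega_i(t)=n. \tag{2}$$

We denote the error by

$$e(t)=\max_i|x_i(t)-x_{ave}|.$$

For $0\le t<u$, we write

$$\mathbf{P}(t,u)=\mathbf{D}(t+1)\cdots\mathbf{D}(u),\qquad c(t,u)=\min_{i,j}\mathbf{P}_{ij}(t,u).$$

## IV. Convergence

*Assumption 1:* The sequence $\{\mathbf{D}(t)\}_{t>0}$ is stationary and ergodic, its matrices are stochastic with positive diagonals, and $\mathbb{E}[\mathbf{D}]$ is irreducible.

Ergodicity means that every shift-invariant event has probability 0 or 1. Call $(i,j)$ an *edge* if $\mathbb{E}[\mathbf{D}_{ij}]>0$, and call it *active* at time $t$ if $\mathbf{D}_{ij}(t)>0$. Irreducibility means that every node can be reached from every other by a directed path of edges.

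*Theorem 4.1 (Main Theorem of [2]):* Under Assumption 1, with probability 1, $\lim_{t\to\infty}\mathbf{x}(t)=x_{ave}\mathbf{1}$ for every $\mathbf{x}(0)$.

We first show that a positive product contracts the error (Lemma 4.1), and then that the available contraction does not fade with time (Lemma 4.2).

*Lemma 4.1 (Contraction):* For any sequence of stochastic matrices with positive diagonals and any $0\le t<u$,

$$e(u)\le\big(1-c(t,u)\big)\,e(t). \tag{3}$$

*Proof:* Write $\mathbf{P}=\mathbf{P}(t,u)$, $c=c(t,u)$ and $\mathbf{z}=\mathbf{s}-x_{ave}\boldsymbol{\omega}$. By definition of the error, $|z_i(t)|\le e(t)\,\omega_i(t)$. By (1), $\mathbf{z}(u)^T=\mathbf{z}(t)^T\mathbf{P}$. By (2), $\sum_i z_i(t)=0$, so subtracting $c$ from every entry of $\mathbf{P}$ leaves this product unchanged. Since $\mathbf{P}_{ij}-c\ge0$, for any node $j$,

$$|z_j(u)|=\Big|\sum_i z_i(t)(\mathbf{P}_{ij}-c)\Big|\le e(t)\sum_i\omega_i(t)(\mathbf{P}_{ij}-c)=e(t)\big(\omega_j(u)-nc\big).$$

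Divide by $\omega_j(u)$ and use $\omega_j(u)\le n$ to get $|x_j(u)-x_{ave}|\le(1-c)\,e(t)$. ■

The best contraction that (3) offers from time $t$ onwards is measured by

$$\gamma(t)=\sup_{u>t}c(t,u).$$

To study it, we use Fatou's lemma for events: if $A_1,A_2,\ldots$ all have probability $p$, then

$$\mathbb{P}[A_t\text{ infinitely often}]=\lim_{t\to\infty}\mathbb{P}\Big[\bigcup_{u\ge t}A_u\Big]\ge p. \tag{4}$$

*Lemma 4.2:* Under Assumption 1, $\limsup_{t\to\infty}\gamma(t)>0$ with probability 1.

*Proof:* The event that a given edge is active infinitely often is shift-invariant, and it has positive probability by (4). Hence, with probability 1, every edge is active infinitely often.

On this event, take any nodes $i,j$ and a path of edges from $i$ to $j$. Start at $i$ at time 0, wait at each node until the next edge of the path is active, cross it, and finally stay at $j$. Each step uses a positive matrix entry, because the diagonals are positive. Thus $\mathbf{P}_{ij}(0,u)>0$ for all large $u$. There are finitely many pairs $(i,j)$, so $\gamma(0)>0$ with probability 1.

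By stationarity, every $\gamma(t)$ has the same law as $\gamma(0)$. Using (4) again,

$$\mathbb{P}[\gamma(t)>\varepsilon\text{ infinitely often}]\ge\mathbb{P}[\gamma(0)>\varepsilon],$$

and the right side tends to 1 as $\varepsilon\downarrow0$. ■

*Proof (Theorem 4.1):* By (3), $e(t)$ is non-increasing, so it has a limit $e_\infty\ge0$. Moreover, $e_\infty\le(1-c(t,u))\,e(t)$ for all $u>t$, and therefore

$$e_\infty\le(1-\gamma(t))\,e(t).$$

Letting $t\to\infty$ gives $e_\infty\le(1-\limsup_t\gamma(t))\,e_\infty$. On the event of Lemma 4.2, which does not depend on $\mathbf{x}(0)$, this forces $e_\infty=0$. ■

*Remark:* Ergodicity and irreducibility were used only to supply paths whose edges are active infinitely often. The proof therefore covers any stationary sequence of stochastic matrices with positive diagonals for which, with probability 1, the pairs $(i,j)$ with $\mathbf{D}_{ij}(t)>0$ infinitely often form a strongly connected graph.

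## V. Further Consequences

### A. Deterministic Sequences

Consider any sequence of stochastic matrices with positive diagonals, and any times $0\le t_0<t_1<\cdots$. Iterating (3) and using $1-c\le\exp(-c)$ gives

$$e(t_K)\le e(0)\exp\Big(-\sum_{k=1}^{K}c(t_{k-1},t_k)\Big). \tag{5}$$

Since $e$ is non-increasing, the estimates converge to $x_{ave}$ whenever $\sum_k c(t_{k-1},t_k)=\infty$. This includes the adversarial setting mentioned in [2], where all products of some fixed length are bounded below by a positive constant.

### B. Speed of Convergence

*Corollary 5.1:* Under Assumption 1, for every integer $T\ge1$, with probability 1,

$$\limsup_{t\to\infty}\frac1t\log e(t)\le-\frac{\mathbb{E}[c(0,T)]}{T},$$

where $\log 0=-\infty$. The right side is negative for some $T$.

*Proof:* For each $r\in\{0,\ldots,T-1\}$, apply (5) with $t_k=r+kT$, and note that $e((K+1)T)\le e(t_K)$. The geometric mean of these $T$ bounds is

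$$e\big((K+1)T\big)\le e(0)\exp\Big(-\frac1T\sum_{t=0}^{KT-1}c(t,t+T)\Big).$$

The pointwise ergodic theorem [13] states that the time averages of an integrable function of a stationary ergodic sequence converge to its mean with probability 1. Hence the sum above, divided by $KT$, tends to $\mathbb{E}[c(0,T)]$. This proves the bound along multiples of $T$, and the monotonicity of $e$ extends it to all times. Finally, $\gamma(0)>0$ with probability 1, so $c(0,T)>0$ with positive probability for some $T$. ■

This bound needs no condition beyond Assumption 1, but we do not claim that it is sharp. Sharp rates, under further conditions, are given in [7], [8].

## VI. Conclusion

We reproved the theorem of [2] under its original hypotheses: stochastic matrices with positive diagonals, forming a stationary ergodic sequence with irreducible mean. Conservation of sums and weights makes every positive product contract the error, and stationarity prevents these contractions from fading. The weights enter only through their positivity and their constant total, so no estimate of how small they become is required.
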